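# A short proof and a correction of the semi-convergence theorem for the HSS iteration on singular positive semidefinite systems

Claude

*Autonomous unpublished manuscript*

**Abstract** For a consistent linear system with a singular positive semidefinite coefficient matrix $A$, Theorem 3.4 of Bai [Computing 89 (2010) 171–197] asserts the equivalence of three conditions: semi-convergence of the Hermitian and skew-Hermitian splitting (HSS) iteration, equality of the null spaces of $A$ and its Hermitian part, and unitary similarity of $A$ to the direct sum of a positive definite matrix and a zero matrix. A $3\times3$ example shows that the first condition does not imply the other two. We give a short, self-contained proof of all the remaining implications. The same proof yields the exact criterion: for any positive iteration parameter, the iteration is semi-convergent if and only if $A$ has no nonzero purely imaginary eigenvalue. We also show that the null space condition characterizes a stronger property, namely that each step strictly reduces a weighted norm of every error outside the null space of $A$.

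**Keywords** Singular linear system · Positive semidefinite matrix · Hermitian and skew-Hermitian splitting · Semi-convergence

**Mathematics Subject Classification** 65F10 · 65F50

## 1 Introduction

This paper concerns the consistent system of linear equations

$$Ax=b,\qquad 0\ne A\in\mathbf C^{n\times n},\quad b\in\operatorname{range}(A). \tag{1.1}$$

Write

$$A=H+S,\qquad H=\tfrac12(A+A^*),\qquad S=\tfrac12(A-A^*).$$

The matrix $A$ is called *positive definite* or *positive semidefinite* when its Hermitian part $H$ is so. The following method is due to Bai, Golub and Ng [4].

**The HSS Iteration Method.** Fix $\alpha>0$ and $x^{(0)}\in\mathbf C^n$. For $k=0,1,2,\ldots$, solve

$$\begin{cases}(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\ (\alpha I+S)x^{(k+1)}=(\alpha I-H)x^{(k+\frac12)}+b.\end{cases}$$

For positive definite $A$, convergence for every $\alpha>0$ was established in [4]. For nonsingular positive semidefinite $A$, Bai, Golub and Li [3] showed that the method converges exactly when $A$ has no purely imaginary eigenvalue.

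For singular positive semidefinite $A$, the main theorem of Bai [2, Theorem 3.4] states that the following conditions are equivalent:

- **(a)** the HSS iteration is *semi-convergent*, that is, it converges to a solution of (1.1) from every initial vector;
- **(b)** $\operatorname{null}(A)=\operatorname{null}(H)$;
- **(c)** $A$ is unitarily similar to $\widehat A\oplus0$ with $\widehat A$ positive definite.

**This statement is false as printed.** In Example 4.1, (a) holds for every $\alpha>0$, while (b) and (c) fail. We therefore prove the corrected statement

$$\text{(c)}\iff\text{(b)}\implies\text{(d)}\iff\text{(a)},$$

where the additional condition is

- **(d)** $A$ has no eigenvalue $\imath\xi$ with $\xi\in\mathbf R\setminus\{0\}$.

This contains every valid implication of [2, Theorem 3.4], with no added hypothesis, and it replaces the invalid necessary condition by an exact one.

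The proof in [2] passes from (b) to (c) by a Schur complement calculation and from (c) to (a) by the convergence result for positive definite matrices. A second argument there combines a theorem on the index of a matrix with three cases for an eigenvector. The index-and-cases pattern also appears in later work on related splittings, such as [1]. Our proof needs no Schur complement, index theorem, case analysis or earlier convergence result for HSS. It splits off $\operatorname{null}(A)$ at the outset, which is possible whether or not (b) holds, and then applies one norm identity.

The ingredients have precedents. The norm comparison goes back to Kellogg [5] and underlies [4]. Masoudi and Salkuyeh [6, Theorem 3.1] use the half-step vector to bound eigenvalues of the iteration matrix. The case $\xi=0$ of our Lemma 3.1 is essentially [2, Lemma 3.1]. The closest earlier result is that of [3]: condition (d) is its singular counterpart, and the equivalence of (a) and (d) could also be deduced from it together with Lemma 3.1. Our contribution is the correction and the short direct proof, which uses none of these results.

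## 2 Notations and concepts

We write $\|\cdot\|$ for the Euclidean norm, $\sigma(\cdot)$ for the spectrum, $\rho(\cdot)$ for the spectral radius and $\oplus$ for the direct sum. Two textbook facts will be used: a Hermitian positive semidefinite $H$ satisfies $Hx=0$ whenever $x^*Hx=0$, and $W^k\to0$ whenever $\rho(W)<1$.

Let $A$ be positive semidefinite, singular or not, and let $\alpha>0$. The matrices $\alpha I+H$ and $\alpha I\pm S$ are nonsingular, so we may define the iteration matrix and its semi-convergence factor by

$$T=(\alpha I+S)^{-1}(\alpha I-H)(\alpha I+H)^{-1}(\alpha I-S),\qquad \vartheta(T)=\max\{|\mu|:\mu\in\sigma(T),\ \mu\neq1\}.$$

A solution $x_\star$ of (1.1) is fixed by both half-steps. Hence

$$x^{(k)}-x_\star=T^k(x^{(0)}-x_\star).$$

For each $x\in\mathbf C^n$, the half-step vector $y=(\alpha I+H)^{-1}(\alpha I-S)x$ satisfies

$$(\alpha I+H)y=(\alpha I-S)x,\qquad(\alpha I-H)y=(\alpha I+S)Tx. \tag{2.2}$$

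Since $x^*Sx$ is purely imaginary, $\|(\alpha I-S)x\|=\|(\alpha I+S)x\|$. Subtracting the squared norms of the two equations in (2.2) therefore gives

$$\|(\alpha I+S)x\|^2-\|(\alpha I+S)Tx\|^2=4\alpha\,y^*Hy. \tag{2.3}$$

## 3 The semi-convergence theorem

We begin with the eigenvalues of $A$ on the imaginary axis.

**Lemma 3.1** *Let $A$ be positive semidefinite. If $Ax=\imath\xi x$ with $\xi\in\mathbf R$, then $Hx=0$ and $Sx=\imath\xi x$. Consequently, $A$ is unitarily similar to $\widehat A\oplus0$ with $\widehat A$ nonsingular and positive semidefinite.*

*Proof* We have $x^*Hx=\operatorname{Re}(x^*Ax)=0$, so $Hx=0$ and $Sx=Ax$. In particular, $Ax=0$ implies $A^*x=(H-S)x=0$. In an orthonormal basis ending with a basis of $\operatorname{null}(A)$, the matrix thus has the form $\widehat A\oplus0$. The block $\widehat A$ is positive semidefinite, and its order and rank both equal $\operatorname{rank}(A)$. □

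Condition (a) is also expressed in [2] as

- **(a′)** $\vartheta(T)<1$.

The proof below covers both formulations.

**Theorem 3.2** *Let the matrix $A$ in the consistent system (1.1) be singular and positive semidefinite, and fix $\alpha>0$. Then*

$$\text{(c)}\iff\text{(b)}\implies\text{(d)}\iff\text{(a)}\iff\text{(a}'\text{)}.$$

*In particular, semi-convergence for one $\alpha>0$ implies semi-convergence for all $\alpha>0$.*

*Proof* The conditions are invariant under a unitary change of basis. By Lemma 3.1, we may assume that

$$A=\widehat A\oplus0,\qquad H=\widehat H\oplus0,\qquad S=\widehat S\oplus0,\qquad T=\widehat T\oplus I, \tag{3.4}$$

where $\widehat A=\widehat H+\widehat S$ is nonsingular and $\widehat T$ is its HSS iteration matrix.

(b) ⇔ (c): By (3.4), condition (b) makes $\widehat H$ nonsingular and hence positive definite, which gives (c). Conversely, in any decomposition as in (c), the first block and its Hermitian part are both nonsingular. The two null spaces in (b) then coincide.

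(b) ⇒ (d): If $Ax=\imath\xi x$ with $\xi$ real and $x\ne0$, then $x\in\operatorname{null}(H)=\operatorname{null}(A)$ by Lemma 3.1. Thus $\xi=0$.

(a) or (a′) ⇒ (d): Suppose that $Ax=\imath\xi x$ with $x\neq0$ and $\xi\in\mathbf R\setminus\{0\}$. Lemma 3.1 gives

$$Tx=\mu x,\qquad \mu=\frac{\alpha-\imath\xi}{\alpha+\imath\xi},\qquad|\mu|=1,\quad\mu\ne1.$$

So (a′) fails. Condition (a) also fails, since the iterates $x^{(k)}=x_\star+\mu^kx$ starting from $x_\star+x$ have no limit.

(d) ⇒ (a) and (a′): Suppose that $\widehat Tx=\lambda x$ with $x\neq0$ and $|\lambda|\ge1$. Apply (2.2) and (2.3) to $\widehat A$. The left side of (2.3) is nonpositive and the right side is nonnegative, so $\widehat Hy=0$. Now (2.2) reads

$$(\alpha I-\widehat S)x=\alpha y,\qquad\lambda(\alpha I+\widehat S)x=\alpha y.$$

Adding $\lambda$ times the first equation to the second gives $2\lambda x=(1+\lambda)y$. As $\lambda x\ne0$, the vectors $x$ and $y$ are nonzero multiples of each other. Hence $\widehat Hx=0$, and

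$$\widehat Ax=\widehat Sx=\alpha(x-y)$$

is a multiple of $x$. The corresponding eigenvalue is purely imaginary because $\widehat S$ is skew-Hermitian, and nonzero because $\widehat A$ is nonsingular. This contradicts (d).

Therefore $\vartheta(T)=\rho(\widehat T)<1$, and $T^k$ tends to $P=0\oplus I$, the orthogonal projector onto $\operatorname{null}(A)$. The iterates converge to $x_\star+P(x^{(0)}-x_\star)$, which solves (1.1). □

Under (b), the block $\widehat A$ acts on $\operatorname{null}(A)^\perp=\operatorname{range}(H)$. It is thus the compression of $A$ to $\operatorname{range}(H)$, as stated in [2].

The proof also identifies the limit and recovers the bound on the semi-convergence factor from [2, Sect. 4].

**Corollary 3.3** *Under the assumptions of Theorem 3.2, suppose that* (d) *holds. Then $\vartheta(T)=\rho(\widehat T)$, and the iterates converge to the solution of (1.1) nearest to $x^{(0)}$. If* (b) *holds, then also*

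$$\vartheta(T)\le\max_{\gamma\in\sigma(H)\setminus\{0\}}\left|\frac{\alpha-\gamma}{\alpha+\gamma}\right|.$$

*Proof* The equality was proved above, and the limit found there is the orthogonal projection of $x^{(0)}$ onto the solution set $x_\star+\operatorname{null}(A)$. For an eigenpair $(\lambda,x)$ of $\widehat T$, taking norms in (2.2) gives

$$|\lambda|=\frac{\|(\alpha I-\widehat H)y\|}{\|(\alpha I+\widehat H)y\|}\le\max_{\gamma\in\sigma(\widehat H)}\left|\frac{\alpha-\gamma}{\alpha+\gamma}\right|.$$

Under (b), we have $\sigma(\widehat H)=\sigma(H)\setminus\{0\}$. □

For saddle-point matrices, the criterion takes the following form.

**Corollary 3.4** *Let the matrix in the consistent system (1.1) be singular and of the form*

$$A=\begin{pmatrix}B&E\\-E^*&C\end{pmatrix},$$

*with $B$ and $C$ Hermitian positive semidefinite, and let $\alpha>0$. The HSS iteration is semi-convergent if and only if $E^*E$ has no eigenvector $v$ that belongs to a positive eigenvalue and satisfies $Cv=0$ and $BEv=0$. In particular, it is semi-convergent whenever $B$ is positive definite.*

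*Proof* By Lemma 3.1, condition (d) fails exactly when there are a real $\xi\ne0$ and a pair $(u,v)\ne(0,0)$ with

$$Bu=0,\qquad Cv=0,\qquad Ev=\imath\xi u,\qquad-E^*u=\imath\xi v.$$

Eliminating $u=Ev/(\imath\xi)$ turns these conditions into $v\ne0$, $BEv=0$, $Cv=0$ and $E^*Ev=\xi^2v$. If $B$ is positive definite, then $BEv=0$ forces $Ev=0$, so no such $v$ exists. Now apply Theorem 3.2. □

## 4 The role of the null space condition

The one-way implication in Theorem 3.2 cannot be reversed.

**Example 4.1** Let

$$A=\begin{pmatrix}1&1&0\\-1&0&0\\0&0&0\end{pmatrix},\qquad H=\operatorname{diag}(1,0,0).$$

This matrix is singular, non-Hermitian and positive semidefinite. In terms of the coordinate vectors,

$$\operatorname{null}(A)=\operatorname{span}\{e_3\},\qquad\operatorname{null}(H)=\operatorname{span}\{e_2,e_3\},$$

so (b) and (c) fail. However, the eigenvalues of $A$ are $0$ and $(1\pm\imath\sqrt3)/2$. By Theorem 3.2, the iteration is semi-convergent for every $\alpha>0$.

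For $\alpha=1$, this can be checked directly:

$$T=\begin{pmatrix}-\frac12&-\frac12&0\\ \frac12&\frac12&0\\0&0&1\end{pmatrix},\qquad T^2=\operatorname{diag}(0,0,1).$$

The iteration reaches an exact solution in at most two steps.

The proof of (a) ⇒ (b) in [2] infers from the failure of (b) that some nonzero $x$ satisfies $Hx=0$ and $Sx=\imath\xi x$ with $\xi\ne0$. Such a vector need not exist, because $\operatorname{null}(H)$ need not be invariant under $S$. In the example, $Se_2=e_1$.

The example also disproves the necessity of $\operatorname{null}(H)\subseteq\operatorname{null}(S)$ in [2, Corollary 3.5]. After its last two coordinates are interchanged, it is a saddle-point matrix with $B=\operatorname{diag}(1,0)$, $E=(1,0)^T$ and $C=0$. It thus disproves the necessity of $\operatorname{null}(C)\subseteq\operatorname{null}(E)$ in [2, Theorem 3.6] as well.

The next theorem gives two ways of strengthening (a) so that the original three-way equivalence becomes true.

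**Theorem 4.2** *Under the assumptions of Theorem 3.2, conditions* (b) *and* (c) *are equivalent to each of the following:*

- **(e)** *$\|(\alpha I+S)Tx\|<\|(\alpha I+S)x\|$ for every $x\notin\operatorname{null}(A)$;*
- **(f)** *the HSS iteration is semi-convergent, and $\operatorname{null}(H)$ is invariant under $S$.*

*In particular, if $A$ is also normal, then* (a), (b) *and* (c) *are equivalent.*

*Proof* (b) ⇔ (e): By (2.3), the strict inequality fails exactly when $Hy=0$. Since $\alpha I+H$ is nonsingular and commutes with $H$, this means that $(\alpha I-S)x\in\operatorname{null}(H)$. These vectors $x$ form a subspace of dimension $\dim\operatorname{null}(H)$. By Lemma 3.1, both this subspace and $\operatorname{null}(H)$ contain $\operatorname{null}(A)$. Hence (e) and (b) are each equivalent to $\dim\operatorname{null}(H)=\dim\operatorname{null}(A)$.

(b) ⇒ (f): Semi-convergence follows from Theorem 3.2, and $S$ vanishes on $\operatorname{null}(H)=\operatorname{null}(A)$ by Lemma 3.1.

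(f) ⇒ (b): In the form (3.4), the subspace $\operatorname{null}(\widehat H)$ is invariant under $\widehat S$. If it were nontrivial, it would contain an eigenvector of $\widehat S$. The nonsingular matrix $\widehat A$ would then have a purely imaginary eigenvalue, contrary to (d). Thus $\widehat H$ is nonsingular, and (b) holds.

Finally, if $A$ is normal, then $HS=SH$, so the invariance in (f) is automatic. □

## 5 Concluding remarks

For consistent singular positive semidefinite systems, the HSS iteration fails to be semi-convergent precisely when the coefficient matrix has a nonzero purely imaginary eigenvalue. The condition $\operatorname{null}(A)=\operatorname{null}(H)$ is sufficient for semi-convergence, so applications that use only this direction of [2, Theorem 3.4], including the examples in that paper, are unaffected by the correction. What the condition characterizes is the strict one-step error reduction in Theorem 4.2.
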